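# A Short Proof of Asymptotic Bayes Optimality for the Normal-Beta Prime Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simultaneous tests of $n$ sparse normal means under the normal-beta prime (NBP) prior. Bai and Ghosh proved that thresholding the posterior shrinkage weight at $1/2$ attains the Bayes Oracle risk asymptotically, whether the signal proportion $p$ is known or is estimated by empirical Bayes. We give one short, self-contained proof of both results. The decision is the sign of a single integral. Splitting that integral where its integrand changes sign places the test between two nonrandom thresholds, and the risk then follows from two normal probabilities. The same argument extends the empirical Bayes result from $p\propto n^{-\epsilon}$, $\epsilon\in(0,1)$, to the endpoint $\epsilon=1$.

## 1. Introduction

### 1.1. Testing Many Normal Means

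Let $X_1,\ldots,X_n$ be independent given their means, with

$$X_i\sim\mathcal N(\theta_i,1),\qquad i=1,\ldots,n.$$

Most of the means are zero, and the aim is to find the others. We therefore test $H_{0i}:\theta_i=0$ against $H_{1i}:\theta_i\ne0$ for every $i$, and judge a procedure by its expected number of wrong decisions.

### 1.2. Shrinkage Priors and Half-Thresholding

A scale-mixture prior takes $\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2)$ with independent random variances. If $\kappa_i=1/(1+\sigma_i^2)$, the posterior mean of $\theta_i$ is $\mathbb E(1-\kappa_i\mid X_i)X_i$. Carvalho, Polson and Scott [4] proposed declaring a signal when this estimate retains more than half of the observation:

$$\text{Reject } H_{0i}\text{ if }\ \mathbb E(1-\kappa_i\mid X_i)>\tfrac12. \tag{1}$$

### 1.3. Optimal Testing Under Sparsity

Bogdan et al. [3] call a procedure asymptotically Bayes optimal under sparsity (ABOS) if its risk is asymptotic to that of the Bayes rule in a sparse two-groups model. Datta and Ghosh [5] showed that under the horseshoe prior, rule (1) comes within a constant factor of this risk. Ghosh et al. [7] extended this to a class of global-local priors and to an empirical Bayes rule. Ghosh and Chakrabarti [6] obtained the exact constant for horseshoe-type priors.

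Bai and Ghosh [2] treated the NBP prior, whose sparsity is set by a shape parameter $a$. Their main results, Theorems 3.5 and 3.8 of [2], state that (1) is ABOS both when $a$ is of the order of $p$ and when $a$ is a plug-in estimate. Our contributions are as follows.

1. We reduce all of the posterior analysis to one elementary estimate, which is uniform in $a\in(0,1]$.
2. We deduce both theorems of [2] from a single risk calculation. The proof uses no lemma from [2] or from the other papers cited here.
3. We show, with no additional argument, that the plug-in rule is also ABOS when $p\propto1/n$.

Section 2 states the estimate. Section 3 sets up the decision problem, compares our argument with earlier ones, and states the optimality theorems. Section 4 concludes. Complete proofs are in Appendices A–C.

### 1.4. Notation

For positive sequences, $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\asymp y_n$ means that $x_n/y_n$ is bounded away from $0$ and $\infty$. We usually drop the index $n$. The letter $Z$ denotes a standard normal variable, for which Mills' inequality reads

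$$\Pr(Z^2>2t)\le \frac{e^{-t}}{\sqrt{\pi t}},\qquad t>0. \tag{2}$$

## 2. The Normal-Beta Prime (NBP) Prior

The NBP prior [1, 2] gives $\sigma_i^2$ a density proportional to $(\sigma_i^2)^{a-1}(1+\sigma_i^2)^{-a-b}$. Equivalently, $\kappa_i\sim\mathrm{Beta}(b,a)$. Throughout, $a\in(0,1]$, the hyperparameter $b>1/2$ is fixed, and

$$r=b+\tfrac12>1.$$

Since $X_i\mid\kappa_i\sim\mathcal N(0,1/\kappa_i)$, the posterior density of $\kappa_i$ is proportional to $\kappa^{r-1}(1-\kappa)^{a-1}e^{-\kappa X_i^2/2}$. Rule (1) rejects exactly when $\mathbb E(1-2\kappa_i\mid X_i)>0$. It is therefore the rule

$$\text{Reject } H_{0i}\text{ if }\ J_a(X_i^2/2)>0, \tag{3}$$

where

$$J_a(s)=\int_0^1(1-2\kappa)\,\kappa^{r-1}(1-\kappa)^{a-1}e^{s(1-\kappa)}\,d\kappa .$$

### 2.1. The Rejection Threshold of the NBP Prior

The following lemma contains everything we need about the prior.

**Lemma 2.1.** *For each $a\in(0,1]$, the function $s\mapsto e^{-s/2}J_a(s)$ is increasing. Moreover, as $s\to\infty$,*

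$$J_a(s)=(1+o(1))\,\Gamma(r)\,\frac{e^s}{s^{r}}-\frac1a, \tag{4}$$

*where the $o(1)$ term is uniform in $a\in(0,1]$.*

The first term of (4) comes from the tail of the prior, and the second from its spike at zero. To leading order, the observation enters only the first and $a$ only the second.

In particular, (3) is a hard-thresholding rule. Put $\ell=\log(1/a)$ and $s=\ell+r\log\ell+t$ with $t$ fixed. Then (4) gives $aJ_a(s)\to\Gamma(r)e^t-1$ as $a\to0$, so the cutoff for $X_i^2/2$ is

$$\ell+r\log\ell-\log\Gamma(r)+o(1).$$

## 3. Multiple Testing with the NBP Prior

### 3.1. The Two-Groups Model and the Bayes Oracle

Risks are computed under the following model. The pairs $(\nu_i,X_i)$ are i.i.d., with $\nu_i\sim\mathrm{Bernoulli}(p)$ and

$$X_i\mid\nu_i=0\ \sim\ \mathcal N(0,1),\qquad X_i\mid\nu_i=1\ \sim\ \mathcal N(0,1+\psi^2). \tag{5}$$

The hypothesis $H_{0i}$ is the event $\nu_i=0$. The risk $R$ of a procedure is its expected number of misclassified hypotheses. We use the asymptotic scheme of [2, 3].

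**Assumption 1.** As $n\to\infty$, we have $p\to0$, $\psi^2\to\infty$, $v:=\psi^2(1-p)^2/p^2\to\infty$, and $(\log v)/\psi^2\to C\in(0,\infty)$.

Write $L=\log(1/p)$. Since $\log v=2L+\log\psi^2+o(1)$, Assumption 1 gives

$$L\to\infty,\qquad \frac{2L}{1+\psi^2}\to C. \tag{6}$$

Among all procedures based on $X_1,\ldots,X_n$, the risk is minimized by rejecting $H_{0i}$ when the posterior probability of $\nu_i=1$ exceeds $1/2$. This rule is the Bayes Oracle, and its risk is denoted by $R^{BO}_{Opt}$. Comparing the two densities in (5) shows that it rejects exactly when

$$\frac{X_i^2}{1+\psi^2}>C_n:=\frac{\log(1+\psi^2)+2\log\{(1-p)/p\}}{\psi^2},$$

and $C_n\to C$ by (6). Counting only the signals that the Oracle misses, we find that every procedure satisfies

$$\frac{R}{np}\ \ge\ \frac{R^{BO}_{Opt}}{np}\ \ge\ \Pr(Z^2\le C_n)\ \longrightarrow\ \Pr(Z^2\le C)>0. \tag{7}$$

A procedure is ABOS if $R/R^{BO}_{Opt}\to1$. By (7), it suffices to prove that

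$$\limsup_{n\to\infty}\frac{R}{np}\le\Pr(Z^2\le C). \tag{8}$$

### 3.2. Related Work

The only earlier proof of the two NBP theorems that we know is the one in [2], which follows [5–7]. It passes through posterior concentration inequalities, an envelope for $\mathbb E(\kappa_i\mid X_i)$, and six theorems bounding Type I and Type II errors. These bounds carry auxiliary constants, which a final limit removes. The adaptive case also uses monotonicity in $a$ and conditional tail bounds for the estimator imported from [7].

Here (4) replaces all of the posterior bounds, in both directions at once. Its uniformity in $a$ lets us treat fixed and estimated hyperparameters together, without conditioning the estimator on any hypothesis.

The exact-risk results of [6], and the full Bayes results of Paul and Chakrabarti [9], concern a fixed local prior rescaled by a small global parameter. They do not cover a shape parameter tending to zero. Salomond [10] allows general scale mixtures, but his bounds match the Oracle risk only up to a constant.

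Our ingredients have close precedents.

- Lemma 2.1 is an elementary use of Laplace's method. Van der Pas, Szabó and van der Vaart [12] use similar expansions into spike and tail terms for the horseshoe. Han [8] obtains the analogous expansion of the half-shrinkage threshold for global-local priors, in a study of estimation risk.
- The optimality of nonrandom thresholds near $2L$ is due to [3, Theorem 3.2]. We verify directly the case that we need.
- Confining an estimated hyperparameter to an interval, and charging $n$ errors to an exceptional event of probability $o(p)$, is an idea used in [10, Section 4 and Appendix C].
- The order of the exceedance probability $q$ in Appendix C was found in [7].

### 3.3. A Non-Adaptive Testing Rule

We first show that any choice of $a$ within a logarithmic factor of $p$ is good enough, however it depends on the data.

**Proposition 3.1.** *Assume model (5) and Assumption 1, and fix $b>1/2$. Let $\widehat a=\widehat a_n(X_1,\ldots,X_n)$ be a statistic with values in $(0,1]$. Suppose that for some constant $K>0$, the event*

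$$G=\Big\{\frac{p}{KL}\le\widehat a\le KpL\Big\}$$

*satisfies $\Pr(G^c)=o(p)$. Then rule (3) with $a=\widehat a$ is ABOS.*

The first main theorem of [2] is the case of a nonrandom $\widehat a$.

**Theorem 3.1** ([2, Theorem 3.5])**.** *Assume model (5) and Assumption 1, and fix $b>1/2$. Let $a_n\in(0,1)$ satisfy $\lim a_n/p_n\in(0,\infty)$. Then the risk $R_{NBP}$ of rule (1) under the NBP prior with hyperparameters $(a_n,b)$ satisfies*

$$\lim_{n\to\infty}\frac{R_{NBP}}{R^{BO}_{Opt}}=1.$$

### 3.4. A Data-Adaptive Testing Rule

For unknown $p$, Bai and Ghosh use the estimator of van der Pas, Kleijn and van der Vaart [11]. With fixed $c_1\ge2$ and $c_2\ge1$, it is

$$\widehat a^{ES}=\max\Big\{\frac1n,\frac{N}{c_2n}\Big\},\qquad N=\#\{j:X_j^2>c_1\log n\}. \tag{9}$$

It always lies in $(0,1]$. Since $N$ is binomial, Chernoff's bound verifies the condition of Proposition 3.1 and yields the second main theorem.

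**Theorem 3.2** ([2, Theorem 3.8] for $\epsilon<1$)**.** *Assume model (5) and Assumption 1, with $p\asymp n^{-\epsilon}$ for some $\epsilon\in(0,1]$. Fix $b>1/2$, $c_1\ge2$ and $c_2\ge1$. Then the risk $R^{ES}_{NBP}$ of rule (1) under the NBP prior with hyperparameters $(\widehat a^{ES},b)$ satisfies*

$$\lim_{n\to\infty}\frac{R^{ES}_{NBP}}{R^{BO}_{Opt}}=1.$$

**Remark 3.1.** The discussion after Theorem 3.8 of [2] asserts that this rule is not ABOS when $p=1/n$. Theorem 3.2 shows that it is. The Type I error bound in [2, Theorem 3.6] contains a term of the form $\exp(-\text{const}\cdot np)$. That bound does not vanish when $p=1/n$, but the error probability itself does.

## 4. Concluding Remarks and Future Work

The NBP test compares $\Gamma(r)e^s/s^r$ with $1/a$, up to a factor $1+o(1)$, at $s=X_i^2/2$. Because $r>1$, the factor $s^r$ absorbs a logarithmic error in $a$. This is why a crude bound on the plug-in estimator suffices, even when the expected number of signals stays bounded.

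Bai and Ghosh also propose marginal maximum likelihood and hierarchical Bayes choices of $a$, and leave their theory open. We do not settle those cases. Since (4) holds for every $a\in(0,1]$, it may be useful for them as well.

## Appendix A. Proofs for Section 2.1

*Proof of Lemma 2.1.* In the integral for $e^{-s/2}J_a(s)$, the function $(1-2\kappa)e^{s(1-2\kappa)/2}$ is multiplied by a positive weight free of $s$. This function increases with $s$ for every $\kappa\ne1/2$, which proves the first claim.

For (4), let $s\ge1$ and split the integral at $\kappa=1/2$. Substituting $w=1-\kappa$ in the second half gives $J_a(s)=I_+-I_-$, where

$$I_+=e^s\int_0^{1/2}(1-2\kappa)(1-\kappa)^{a-1}\kappa^{r-1}e^{-s\kappa}\,d\kappa,\qquad I_-=\int_0^{1/2}w^{a-1}g(w)\,dw,$$

and $g(w)=(1-2w)(1-w)^{r-1}e^{sw}$.

On $[0,1/2]$ we have $1-2\kappa\le(1-2\kappa)(1-\kappa)^{a-1}\le1$, and on $(1/2,\infty)$ we have $1-2\kappa\le0\le1$. Integrating these inequalities against $e^s\kappa^{r-1}e^{-s\kappa}$ gives

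$$\Gamma(r)\frac{e^s}{s^r}\Big(1-\frac{2r}{s}\Big)\ \le\ I_+\ \le\ \Gamma(r)\frac{e^s}{s^r}.$$

Next, $g(0)=1$ and $g'=O(se^{s/2})$ on $[0,1/2]$, with a constant depending only on $r$. Hence $g(w)=1+O(wse^{s/2})$, and

$$I_-=\frac{2^{-a}}{a}+O(se^{s/2})=\frac1a+O(se^{s/2})$$

uniformly in $a$, because $0\le(1-2^{-a})/a\le\log2$. Since $se^{s/2}=o(e^s/s^r)$, (4) follows. $\square$

## Appendix B. Proofs for Section 3.3

*Proof of Proposition 3.1.* Put $L^+=L+(r+2)\log L$, so that $L^+\sim L$. By (4) and $r>1$, for all large $n$ and simultaneously for all $a\in[p/(KL),KpL]\cap(0,1]$,

$$p\,J_a(L)\le(1+o(1))\frac{\Gamma(r)}{L^r}-\frac1{KL}<0,\qquad p\,J_a(L^+)\ge(1+o(1))\,\Gamma(r)L^2-KL>0.$$

By the monotonicity in Lemma 2.1, on the event $G$ the rule accepts whenever $X_i^2\le2L$ and rejects whenever $X_i^2\ge2L^+$. So at every sample point, the number of errors is at most

$$\sum_{i=1}^n 1\{\nu_i=0,\ X_i^2>2L\}+\sum_{i=1}^n 1\{\nu_i=1,\ X_i^2<2L^+\}+n\,1_{G^c}.$$

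Taking expectations gives

$$\frac{R}{np}\le\frac{\Pr(Z^2>2L)}{p}+\Pr\Big(Z^2<\frac{2L^+}{1+\psi^2}\Big)+\frac{\Pr(G^c)}{p}.$$

The first term is at most $(\pi L)^{-1/2}$ by (2), and so tends to $0$. The second tends to $\Pr(Z^2\le C)$ by (6). The third tends to $0$ by hypothesis. This proves (8). $\square$

*Proof of Theorem 3.1.* Since $a_n\asymp p$ and $L\to\infty$, we have $p/L\le a_n\le pL$ for large $n$. Apply Proposition 3.1 with $\widehat a=a_n$ and $K=1$. $\square$

## Appendix C. Proofs for Section 3.4

*Proof of Theorem 3.2.* The count $N$ is $\mathrm{Binomial}(n,q)$, where

$$q=(1-p)\Pr(Z^2>c_1\log n)+p\,\Pr\Big(Z^2>\frac{c_1\log n}{1+\psi^2}\Big).$$

Note that $1/n=O(p)$. By (2) and $c_1\ge2$, the first term is $o(1/n)$, hence $o(p)$. Since $L\sim\epsilon\log n$, (6) shows that the cutoff in the second term tends to the finite limit $c_1C/(2\epsilon)$. Thus $q\asymp p$.

The inequality $\mathbb Ee^{tN}\le\exp\{nq(e^t-1)\}$ gives $\mathbb Ee^{N}\le e^{2nq}$ and $\mathbb Ee^{-N}\le e^{-nq/2}$. By Markov's inequality,

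$$\frac{nq}{2}-2L\ \le\ N\ \le\ 2nq+2L \tag{10}$$

holds outside an event of probability at most $2e^{-2L}=2p^2$.

Take $n$ so large that $L\ge1$, and put $M=\max(1,N)$. When (10) holds, $nq/2\le N+2L\le3LM$ and $M\le2nq+2L$. By (9), $M/(c_2n)\le\widehat a^{ES}\le M/n$. Therefore (10) implies

$$\frac{q}{6c_2L}\ \le\ \widehat a^{ES}\ \le\ 2q+\frac{2L}{n}.$$

Since $q\asymp p$ and $1/n=O(p)$, this interval lies inside $[p/(KL),KpL]$ for some constant $K$. Hence $\Pr(G^c)\le2p^2=o(p)$, and Proposition 3.1 applies. $\square$
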